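# Atomic Rewritings without Auxiliary Symbols

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarded saturation turns guarded tuple-generating dependencies (TGDs) into a Datalog program that entails the same facts, and it does so without inventing relation symbols. We ask for which other rules such a *pure* rewriting exists. We describe a rule by its *shape*: the hypergraph of its body, together with a non-empty set of variables that the head may use. Heads are otherwise unrestricted, and rules contain neither constants nor equality.

We determine all classes of shapes for which every finite set of rules has a pure rewriting. For TGDs, there are exactly four maximal classes, two of which properly contain the guarded shapes. One saturation algorithm computes the rewriting in all four. For disjunctive TGDs, there are four different maximal classes; here we prove existence only. As a consequence, conjunctive query answering is decidable, with polynomial data complexity, for TGDs in which each body is guarded or has at most two variables. For the triguarded fragment of first-order logic, the same problem is undecidable.

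## 1 Introduction

### 1.1 Motivation

Kappelmann (2019) answers quantifier-free queries under guarded TGDs by first computing an *atomic rewriting*, a finite set of full rules with the same answers on every database. His guarded saturation has a feature that this definition does not demand: its output is written in the schema of its input. Every output rule is then a logical consequence of the input, and evaluating the rewriting stores only facts that the input entails. We call such a rewriting *pure*.

His algorithm for disjunctive rules does introduce fresh symbols. For the extensions that he proposes, frontier-guarded and weakly guarded TGDs (Baget et al., 2011), purity cannot be had in general.

**Example 1.1.** The following rules are frontier-guarded and weakly guarded:

$$\mathit{Start}(x)\to\exists t\,P(x,t),\qquad E(x,y)\land P(x,t)\to\exists t'\,P(y,t'),\qquad \mathit{End}(x)\land P(x,t)\to \mathit{Goal}(x).$$

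They pass a token along $E$-paths without leaving a trace among the facts over the database constants. As we shall see, they have no pure rewriting.

The missing guard is not the whole explanation. Rules with the same body $E(x,y)\land P(x,t)$ that export $x$ instead of $y$ turn out to be harmless, even in combination with arbitrary guarded TGDs. So which rule bodies guarantee a pure rewriting?

### 1.2 Contributions

We answer this question for constant-free, equality-free rules with unrestricted heads. The variables that a head may use are called *roots*. For TGDs, Theorem 4.9 identifies four maximal classes, which are roughly the following:

1. The roots lie in one component of the body, and each root shares an atom with every variable of that component.
2. The same condition holds, the component has no "hollow triangle", and in exchange binary cross products are allowed.
3. Bodies are stars or single edges, and cross products of unary conditions may have any arity.
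4. Bodies are cross products of stars.

In all four classes, components without roots are arbitrary. This yields decidability of conjunctive query answering (Corollary 6.1). Theorem 5.3 gives the corresponding classification for disjunctive TGDs.

### 1.3 Outline

Section 2 defines the classes and gives an abstract criterion for purity. Section 3 proves a structural property shared by our model constructions. We treat TGDs in Section 4 and disjunctive TGDs in Section 5. Section 6 compares the results with the triguarded fragment, and Section 7 discusses related work.

## 2 Preliminaries

### 2.1 Dependencies and Rewritings

Schemas are finite, and relation symbols have positive arity. A *disjunctive TGD* (DisTGD), or *rule*, is a sentence

$$\forall\vec x\,\Bigl[\beta(\vec x)\to\bigvee_{i=1}^n\exists\vec y_i\,\eta_i(\vec x,\vec y_i)\Bigr],\qquad n\ge1,$$

where $\beta$ and the $\eta_i$ are non-empty conjunctions of constant-free relational atoms and $\mathrm{vars}(\beta)=\vec x$. It is a *TGD* if $n=1$, and *full* if it has no existential variables. A body variable is *exported* if it occurs in the head. A *match* of a conjunction is a homomorphism from it into a structure.

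A *database* is a finite set of facts. A *quantifier-free query* is a disjunction of conjunctions of facts over the constants of the database. We write $A[X]$ for the substructure of $A$ induced by $X$, and $A[u]$ for $A[\{u\}]$.

**Definition 2.1 (Pure rewriting).** A *pure rewriting* of a finite set of rules $\Sigma$ is a finite set $\Sigma'$ of full rules over the same schema such that $D,\Sigma\models Q$ if and only if $D,\Sigma'\models Q$, for every database $D$ and quantifier-free query $Q$.

### 2.2 Shapes

The hypergraph of a conjunction has the variables as vertices and the variable sets of the atoms as edges. We identify hypergraphs that have the same maximal edges. Two distinct vertices are *adjacent* if they lie in a common edge. Components, distances, cliques and triangles refer to this adjacency.

**Definition 2.2 (Shape).** A *shape* is a pair $(H,F)$, where $H$ is the hypergraph of a conjunction and $F$ is a non-empty set of vertices, called *roots*. A rule *has* this shape if, up to renaming, its body has hypergraph $H$ and its exported variables lie in $F$.

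We use the following terminology.

- A component is *rooted* if it contains a root. A shape is *split* if it has at least two rooted components.
- A shape is *central* if every root is adjacent to all other vertices of its component.
- A component is *solid* if every colouring of its vertices with three colours that gives all three colours to some triangle also gives all three colours to some edge.
- A rooted component is a *star* if it has exactly one root and no two non-roots are adjacent. A single root is a star.
- A rooted component is a *link* if it consists of two adjacent roots.

**Example 2.3.** A guarded body is solid, and it is central for any choice of roots. The body $R(x,y)\land R(y,z)\land R(z,x)$ is not solid.

The unguarded body $T(u,x,y)\land T(u,y,z)\land T(u,z,x)$ is solid. The only triangle that is not an edge is $x,y,z$. If it receives three colours, then $u$ repeats one of them, and the atom containing the other two vertices has all three.

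### 2.3 Problem Statement

We want to find all classes $\mathcal S$ of shapes such that every finite set of TGDs, or of DisTGDs, with shapes in $\mathcal S$ has a pure rewriting. The answer uses the following classes.

**Definition 2.4.** A shape belongs to

- **T1** if it is central and not split;
- **T2** if it is central, its rooted components are solid, and, in case it is split, it has exactly two rooted components, both single vertices;
- **T3** if its rooted components are stars or links and, in case it is split, they are all single vertices;
- **T4** if its rooted components are stars.

It belongs to

- **D1** if it is not split and all its components are cliques;
- **D2** if it is in T2 and all its components are solid cliques;
- **D3** if all its components are single vertices;
- **D4** if it is central, has exactly one root, and all its components have diameter at most two.

### 2.4 An Abstract Property for Purity

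A structure $A$ is *realised* in $M$ if some map $A\to M$ preserves and reflects facts. We call $A$ *extendable* (for $\Sigma$) if it is an induced substructure of a model of $\Sigma$. Duplicating elements preserves equality-free sentences, so $A$ is extendable exactly when it is realised in a model of $\Sigma$.

Suppose that $\Sigma'$ is a finite set of full consequences of $\Sigma$ and that every database satisfying $\Sigma'$ is extendable. Then $\Sigma'$ is a pure rewriting. Indeed, a model of $D,\Sigma',\lnot Q$ can be restricted to the constants of $D$ and then extended to a model of $D,\Sigma,\lnot Q$.

**Proposition 2.5.** $\Sigma$ has a pure rewriting if and only if there is a number $k$ such that a database $D$ is extendable whenever all $D[Y]$ with $|Y|\le k$ are.

*Proof.* Let $\Sigma'$ be a pure rewriting whose rules have at most $k$ variables. Reading the body of a rule as a database and its head as a query shows that $\Sigma\models\Sigma'$. Hence extendable structures satisfy $\Sigma'$. If all $D[Y]$ with $|Y|\le k$ are extendable, it follows that $D\models\Sigma'$.

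Let $Q$ be the disjunction of all facts over the constants of $D$ that are missing from $D$. If there are none, then $D$ is itself a model of $\Sigma$. Otherwise $D,\Sigma'\not\models Q$, so $D,\Sigma\not\models Q$, and $D$ is extendable.

Conversely, let $a$ be the maximum arity, and let $\Sigma'$ consist of the full consequences of $\Sigma$ with at most $ka$ variables. Suppose that $D\models\Sigma'$ is not extendable. Then some $D[Y]$ with $|Y|\le k$ is not extendable. Enlarge $Y$ to at most $ka$ elements so that each element occurs in a fact of $D[Y]$. The rule whose body is $D[Y]$ and whose head is the disjunction of the missing facts over $Y$ follows from $\Sigma$. It is thus in $\Sigma'$, but it fails in $D$, a contradiction. ∎

## 3 The Cell Property

Our models grow from a structure $A_0$ in steps. Step $j$ chooses a non-empty set $X_j$ of existing elements, the *parents*, and adds a set $N_j$ of new elements, the *nulls*, together with some facts. We declare each construction to be either *sparse* or *dense*. Dense constructions are needed for cross products.

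**Definition 3.1 (Cells).** The *cells* of a construction are

1. the non-empty subsets of $\mathrm{dom}(A_0)$,
2. the subsets of $X_j\cup N_j$ that meet $N_j$, and
3. in the dense case, all two-element sets.

The construction is *regular* if every $X_j$ is a cell and the elements of every fact form a cell.

In a regular construction, non-empty subsets of cells are cells, by induction on $j$.

**Lemma 3.2 (Cell property).** Let $h$ be a match of a connected conjunction $q$ in the result of a regular construction, and let $V$ be a clique of $q$. If the construction is sparse or $q$ is solid, then $h(V)$ is a cell.

*Proof.* Suppose not. Let $j$ be the last step that created an element of $h(V)$, and pick $v\in h(V)\cap N_j$. There is some $u\in h(V)$ outside $X_j\cup N_j$. Since $u$ and $v$ occur in a common fact, $\{u,v\}$ is a cell. The construction is therefore dense, $q$ is solid, and $h(V)$ has a third element.

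Give $u$ colour 1, $v$ colour 2, and all other elements present after step $j$ colour 0. Give each later null the colour of one of its parents. We claim that no cell has three colours. This is clear for pairs. Neither $\mathrm{dom}(A_0)$ nor any $X_i\cup N_i$ with $i\le j$ contains both $u$ and $v$. For $i>j$, the set $X_i\cup N_i$ has the same colours as the earlier cell $X_i$, so the claim follows by induction.

Pull the colouring back along $h$. No edge of $q$ has three colours, but some triangle in $V$ does. This contradicts solidity. ∎

## 4 Pure Rewritings for TGDs

### 4.1 The Bounded Saturation

Our algorithm follows the idea of Kappelmann's simple saturation: compose rules while bounding the number of variables. We also retain rules that are not full.

A *chase proof* of a TGD starts from its body, fires rules with fresh nulls, and ends in an instance in which the head has a match fixing the exported variables.

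**Definition 4.1 (Bounded saturation).** $\mathrm{Sat}_K(\Sigma)$ is the least set of TGDs that contains $\Sigma$ and contains every TGD with at most $K$ variables that has a chase proof of at most two steps from rules in the set.

This set is finite up to renaming, computable, and entailed by $\Sigma$. Its rules can be chained, applied within larger bodies, and combined into rules with larger heads, as long as each resulting rule has at most $K$ variables.

Fix one of the classes T1–T4 and a finite set $\Sigma$ of TGDs with shapes in that class. For each rule, fix a suitable set $F$ of roots.

For T4, we first apply a normal form. Consider a star with root $x$ and a further vertex $y$, and let $s(x,y)$ be the conjunction of its atoms that contain $y$. We replace $s(x,y)$ by $E_s(x)$, where $E_s$ is fresh, and add the *detection rule* $s(x,y)\to E_s(x)$. Doing so for all stars and all $y$ gives a set $\Sigma^+$. For T1–T3, we put $\Sigma^+=\Sigma$.

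A *flag* is a Boolean conjunctive query that is an unrooted component of a body, or that uses a single variable over the schema of $\Sigma^+$. Let $b$ be the number of flags up to renaming, and let $e$ be the number of symbols $E_s$. Let $w\ge2$ bound the arities and the number of variables per rule in $\Sigma^+$, and let $r$ bound the number of atoms per body. We set

$$d=|\Sigma^+|\,w^w,\qquad c_0=w(r+1)^d,\qquad c_1=(r+1)c_0,\qquad c=(e+1)c_1,\qquad K=(b+7)c.$$

**Definition 4.2.** $\mathrm{BSat}(\Sigma)$ consists of the full rules in $\mathrm{Sat}_K(\Sigma^+)$ that use only the schema of $\Sigma$.

Every model of $\Sigma$ expands to a model of $\Sigma^+$, so $\Sigma\models\mathrm{BSat}(\Sigma)$.

### 4.2 Correctness

Fix a non-empty database $D\models\mathrm{BSat}(\Sigma)$. We have to show that $D$ is extendable.

**Derivability.** We choose $D_0\subseteq D$ as follows. Start with one fact. As long as adding a subset of $D$ with at most $c$ elements makes $D_0\to f$ a member of $\mathrm{Sat}_K(\Sigma^+)$ for a further flag $f$, add that subset. This stops after at most $b$ rounds, so $D_0$ has at most $(b+1)c$ elements. We call a flag $f$ *derivable* if $D_0\to f$ is in $\mathrm{Sat}_K(\Sigma^+)$.

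For sets of facts $S$ and $T$, we write $S\vdash_X T$ if the following TGD is in $\mathrm{Sat}_K(\Sigma^+)$. Its body is $S$ together with a disjoint copy of $D_0$. Its head is $T$, with the elements outside $X$ replaced by fresh existential variables. All sets $S$ and $T$ used below have at most $3c$ elements. Our choice of $K$ therefore allows us to chain these statements freely.

Let $\mathrm{cl}(S)$ be the set of facts $\alpha$ over the element set $X$ of $S$ such that $S\vdash_X\{\alpha\}$. Then $S\vdash_X\mathrm{cl}(S)$, and $\mathrm{cl}(S)$ is *closed*, meaning that it equals its own closure.

We start the construction from

$$A_0=D\ \cup\bigcup_{a\in\mathrm{dom}(D)}\mathrm{cl}\bigl(D[a]\cup\{E_s(a)\mid D\models\exists y\,s(a,y)\}\bigr).$$

**Lemma 4.3.** Let $S\subseteq A_0$ have at most $c_1$ elements.

(a) Every fact of $\mathrm{cl}(S)$ over the schema of $\Sigma$ is in $D$.

(b) Every flag $f$ with $S\vdash_\emptyset f$ is derivable.

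*Proof.* Take the elements of $S$, and add one witness $y$ for each such element $a$ and each $s$ with $D\models\exists y\,s(a,y)$. These at most $c$ elements induce a subset of $D$ from which $S$ can be derived. Now (a) holds because $D\models\mathrm{BSat}(\Sigma)$, and (b) holds by the choice of $D_0$. ∎

In particular, $A_0$ differs from $D$ only in facts $E_s(a)$, and every $A_0[a]$ is closed.

**The construction.** It is sparse for T1 and dense otherwise. In T3 and T4, we call a rule *loose* if all its rooted components are single vertices. All other rules, including all rules in the cases T1 and T2, are *tied*.

Let $A$ be the structure built so far. Step $j$ takes a rule $\beta\to\exists\vec y\,\eta$ of $\Sigma^+$, other than a detection rule, and a match $h$ of $\beta$ in $A$. It sets $X_j=h(F)$, extends $h$ by sending $\vec y$ to fresh nulls $N_j$, and adds the *block*

$$B_j=\mathrm{cl}\bigl(A[X_j]\cup h(\eta)\bigr)\ \text{ for a tied rule},\qquad B_j=\mathrm{cl}\Bigl(\bigcup_{u\in X_j}A[u]\cup h(\eta)\Bigr)\ \text{ for a loose rule}.$$

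In the dense case, it then adds a *pair block* $B_{u,v}=\mathrm{cl}(A[u]\cup B_j[v])$ for each $v\in N_j$ and each older element $u\notin X_j$. The *support* of $B_j$ is $X_j\cup N_j$, and that of $B_{u,v}$ is $\{u,v\}$.

Steps are scheduled fairly. Each rule is treated exactly once for each assignment of its roots that extends to a match.

Consider a cell $Y\not\subseteq\mathrm{dom}(A_0)$, and let $j$ be the last step that created one of its elements. The *home* of $Y$ is $B_j$ if $Y\subseteq X_j\cup N_j$, and the pair block with support $Y$ otherwise.

We maintain the following invariants.

1. $A[\mathrm{dom}(A_0)]=A_0$, and $A[Y]\subseteq\mathrm{home}(Y)$ for every cell $Y\not\subseteq\mathrm{dom}(A_0)$. In T3 and T4, the latter is required only for $|Y|\le2$. In T1 and T2, the construction is regular.
2. Every non-empty $A[u]$, read as a flag, is derivable.
3. Every loose block satisfies $\bigcup_{u\in X_j}A[u]\vdash_{X_j}B_j$. Every tied block has a *cause* $C_j$ with $C_j\vdash_{X_j}B_j$. The cause is $\mathrm{home}(X_j)$ if $X_j\not\subseteq\mathrm{dom}(A_0)$, and otherwise a subset of $A_0$ with at most $c_0$ elements.

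They hold initially by Lemma 4.3. Since blocks are closed subsets of $A$, Invariant 1 implies that every $A[u]$ is closed.

The next lemma lets us run the construction backwards without the premises growing.

**Lemma 4.4 (Elimination).** Assume the invariants. Let $X$ be a set of at most $w$ elements. Let $L$ be a collection of at most $r$ sets, each a block or a subset of $A_0$ with at most $c_0$ elements. Write $[L]$ for the union of the members of $L$ and of all $A[u]$ such that $u$ is in $X$ or occurs in a member.

Let $B$ be the newest block in $L$. Suppose that $B$ is a pair block, or that $B=B_j$ with $N_j\cap X=\emptyset$. Form $L'$ by removing $B$ and, if $B$ is tied, inserting its cause. Then $[L']\vdash_X[L]$.

*Proof.* A tied block is derived from its cause. A loose block or pair block is derived from sets $A[u]$. Each of these sets is contained in $[L']$, unless $u$ is outside $X$ and does not occur in $[L']$. In that case, Invariant 2 supplies $A[u]$ with a fresh element in the role of $u$.

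If $B=B_j$, then the nulls $N_j$ do not occur in $[L']$, because $B$ is the newest block. Fresh elements may thus play their roles as well. Finally, $B$ contains $A[u]$ for each of its elements $u$, so $[L]\subseteq[L']\cup B$. ∎

A cause is older than its block, so repeated elimination terminates.

**Lemma 4.5.** Assume the invariants. Let $h$ be a match in $A$ of the body of some $\tau\in\Sigma^+$, let $X=h(F)$, and let $q$ be the union of the rooted components.

(a) Every unrooted component of the body is a derivable flag.

(b) If $\tau$ is tied, then $X$ is a cell, and $C\vdash_X h(q)$ for some $C\supseteq A[X]$ of the following form. If $X\not\subseteq\mathrm{dom}(A_0)$, then $C=\mathrm{home}(X)$. Otherwise $C\subseteq A_0$, and its elements come from $X$ and at most $r$ further sets. Each of these has at most $w$ elements or is a cause $C_i$ with $X\subseteq X_i\subseteq\mathrm{dom}(A_0)$.

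*Proof.* For (a), every fact in the image of the component lies in a block or in $A_0$. Cover these facts accordingly, eliminate all blocks without fixing any element, and apply Lemma 4.3(b).

For (b), let $\alpha$ be an atom of $q$, and put $Y_\alpha=h(\mathrm{vars}(\alpha)\cup F)$. For rules in T1 and unsplit rules in T2, the set $\mathrm{vars}(\alpha)\cup F$ is a clique by centrality, so $Y_\alpha$ is a cell by Lemma 3.2. In all other cases, $|Y_\alpha|\le2$ and the construction is dense. Thus $Y_\alpha$ and $X$ are cells.

Let $L$ contain, for each $\alpha$, the set $A_0[Y_\alpha]$ if $Y_\alpha\subseteq\mathrm{dom}(A_0)$, and $\mathrm{home}(Y_\alpha)$ otherwise. Then $h(q)\subseteq[L]$. Every block in $L$ has $X$ within its support. Elimination preserves this property: if a tied block $B_i$ is eliminated, then $X\subseteq X_i$, and the support of $\mathrm{home}(X_i)$ contains $X_i$.

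If $X\subseteq\mathrm{dom}(A_0)$, we eliminate all blocks and take $C=[L]\cup A_0[X]$.

Otherwise, let $j$ be the last step that created an element of $X$. No subset of $A_0$ ever enters $L$. After eliminating the blocks of later steps, only $B_j$ and pair blocks of step $j$ can remain. If $|X|\ge2$, then $\mathrm{home}(X)$ is the only one of these whose support contains $X$. If $|X|=1$, we eliminate the pair blocks too. In both cases $[L]\subseteq\mathrm{home}(X)$. ∎

**Proposition 4.6 (Completeness).** $D$ is extendable. Hence $\mathrm{BSat}(\Sigma)$ is a pure rewriting of $\Sigma$.

*Proof.* We first check that step $j$ preserves the invariants.

*Tied rules.* Let $C_j$ be the set $C$ from Lemma 4.5(b). From it we derive the rooted components. We then add the unrooted components by Lemma 4.5(a), fire the rule, and take the closure. This gives $C_j\vdash_{X_j}B_j$.

Suppose that $X_j\subseteq\mathrm{dom}(A_0)$. Say that step $j$ *depends* on step $i$ if $C_j$ was assembled from $C_i$. Along a chain of dependencies the parent sets increase, so they all lie in one set of at most $w$ elements. No rule is treated twice with the same root assignment, so the chain has at most $d$ members. By induction on the length of the longest chain, $C_j$ has at most $w(r+1)^d=c_0$ elements.

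Every fact of $B_j$ over $X_j$ belongs to $\mathrm{cl}(C_j)$. It is therefore already in $A$, either because $C_j$ is a closed block or by Lemma 4.3(a). Here we use that tied steps occur only in T1–T3, where there are no symbols $E_s$.

*Loose rules.* The rooted components are matched within the sets $A[u]$, so Lemma 4.5(a) gives Invariant 3. Let $\alpha\in B_j$ have element set $Y\subseteq X_j$. By Invariant 2, we can derive $\alpha$ from the sets $A[u]$ with $u\in Y$ alone. Hence $\alpha$ is already in $A$ in each of the following cases:

- $|Y|=1$, because every $A[u]$ is closed;
- $|Y|\ge2$ and $Y\subseteq\mathrm{dom}(A_0)$, by Lemma 4.3(a);
- $|Y|=2$ and $Y\not\subseteq\mathrm{dom}(A_0)$, because $\mathrm{home}(Y)$ is closed.

So a new fact over old elements has at least three elements, not all in $A_0$. Invariant 1 permits this.

*Nulls and pair blocks.* Eliminate all blocks starting from $L=\{B_j\}$, without fixing any element. This uses Invariant 2 only for old elements. Lemma 4.3(b) then gives Invariant 2 for the new nulls.

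Consequently, a fact of $B_{u,v}$ that mentions only $u$ can be derived from the closed set $A[u]$, and likewise for $v$. A pair block thus adds only facts that mention both of its elements. Invariant 1 follows.

*The limit.* By fairness, the union of all stages satisfies every rule of $\Sigma^+$ other than the detection rules. Consider a match $s(u,v)$ of a detection rule, which can occur only in T4.

If $u$ is a null, then $E_s(u)$ lies in the closed block $\mathrm{home}(\{u\})$ by Lemma 4.5(b). If $u,v\in\mathrm{dom}(D)$, then $E_s(u)\in A_0$ by definition. In the remaining case, $s(u,v)$ lies in $\mathrm{home}(\{u,v\})$, which is a loose block or a pair block. Eliminating it gives $A[u]\vdash_{\{u\}}s(u,v)$, so $E_s(u)$ lies in the closed set $A[u]$.

The limit is therefore a model of $\Sigma^+$. Its reduct is a model of $\Sigma$ that has $D$ as an induced substructure. ∎

### 4.3 Maximality

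To show that no other class works, we reduce large shapes to small ones. A shape $(H',F')$ is a *retract* of $(H,F)$ if $F'\subseteq F$, every edge of $H'$ lies in an edge of $H$, and some map $\pi$ from the vertices of $H$ to those of $H'$ fixes the latter and sends each edge into an edge. We call a shape *available* in $\mathcal S$ if it is a retract of a member of $\mathcal S$.

We call $\Sigma$ *non-local* if there are arbitrarily large databases that are not extendable, although all their proper induced substructures are. By Proposition 2.5, a non-local set has no pure rewriting.

**Lemma 4.7.** If some non-local set of rules has only shapes available in $\mathcal S$, then some non-local set has only shapes in $\mathcal S$. If the former consists of TGDs, so does the latter.

*Proof.* Take fresh symbols $\mathit{Pad}_m$ of the required arities. If the shape of a rule is a retract of $(H,F)\in\mathcal S$, add to its body one padding atom for each edge of $H$. Accompany each head atom by all padding atoms over its variables. The new rule has shape $(H,F)$.

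For a structure $A$, let $A^+$ be $A$ with all padding facts over its domain. It suffices to show that $A$ is extendable for the old rules exactly when $A^+$ is extendable for the new ones. If $M\supseteq A$ is a model of the old rules, then $M^+$ is a model of the new ones.

Conversely, take a model of the new rules that induces $A^+$. Keep only those old facts over whose elements all padding facts hold. This leaves $A$ unchanged. If $h$ matches an old body in the remaining facts, then $h\circ\pi$ matches the new body in the model. Hence some head conjunction holds together with its padding, and its facts were kept. ∎

We need a few small shapes:

- the *hook*, a path on three vertices rooted at one end;
- the *$m$-product*, consisting of $m$ isolated roots;
- the *mixed product*, consisting of an edge with one root and an isolated root;
- the *hollow triangle* (three binary edges) and the *full triangle* (one ternary edge), each with one root.

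**Lemma 4.8.** Suppose that the shapes in one row of the following table are available in $\mathcal S$. Then some set of TGDs with shapes in $\mathcal S$ is non-local.

| | Shapes | Rules |
|---|---|---|
| 1 | hook | $E(x,y)\land P(x,t)\to\mathrm{tok}(y)$ |
| 2 | 2-product, hollow triangle | $\mathit{Node}(y)\land\mathit{Tok}(t)\to U(y,t)$; $\ E(x,y)\land P(x,t)\land U(y,t)\to\mathrm{tok}(y)$ |
| 3 | 3-product, full triangle | $\mathit{Node}(x)\land\mathit{Node}(y)\land\mathit{Tok}(t)\to V(x,y,t)$; $\ E(x,y)\land P(x,t)\land V(x,y,t)\to\mathrm{tok}(y)$ |
| 4 | mixed product, link | $E(x,y)\to\exists z\,(\mathit{Src}(z,x)\land\mathit{Tgt}(z,y)\land\mathit{Act}(z))$; the relay rules |
| 5 | mixed product, full triangle | $\mathit{Node}(x)\land\mathit{Node}(y)\to\exists z\,(G(z,x,y)\land\mathit{Src}(z,x)\land\mathit{Tgt}(z,y))$; $\ G(z,x,y)\land E(x,y)\to\mathit{Act}(z)$; the relay rules |

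Here $\mathrm{tok}(y)$ abbreviates $\exists t'\,(P(y,t')\land\mathit{Tok}(t'))$, and the *relay rules* are

$$P(x,t)\land\mathit{Act}(z)\to S(z,x),\qquad \mathit{Src}(z,x)\land S(z,x)\to\mathit{On}(z),\qquad \mathit{On}(z)\land\mathit{Tgt}(z,y)\to\mathrm{tok}(y).$$

*Proof.* Add to the rules of the row the *start rule* $\mathit{Start}(x)\to\mathrm{tok}(x)$ and the *end rule* $\mathit{End}(x)\land P(x,t)\to\mathit{Goal}(x)$. All these rules have available shapes.

Let $D_n$ have the constants $a_0,\dots,a_n$ and the facts $\mathit{Node}(a_i)$, $E(a_i,a_{i+1})$, $\mathit{Start}(a_0)$ and $\mathit{End}(a_n)$. In any model containing $D_n$, each row passes $\mathrm{tok}$ from $a_i$ to $a_{i+1}$. Hence $\mathit{Goal}(a_n)$ holds, and $D_n$ is not extendable.

Let $Y$ be a proper subset of the constants, and let $R$ consist of those reachable from $a_0$ in $D_n[Y]$, with $R=\emptyset$ if $a_0\notin Y$. Then $a_n\notin R$. Add an element $*$ with $\mathit{Tok}(*)$, and put

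$$P=R\times\{*\},\qquad U=Y\times\{*\},\qquad V=Y^2\times\{*\}.$$

For $x,y\in Y$, add an element $z_{xy}$ with the facts $G(z_{xy},x,y)$, $\mathit{Src}(z_{xy},x)$ and $\mathit{Tgt}(z_{xy},y)$. Let $\mathit{Act}(z_{xy})$ hold exactly if $E(x,y)$ does. Put $S=\mathit{Act}\times R$, and let $\mathit{On}(z_{xy})$ hold exactly if $E(x,y)$ and $x\in R$.

This structure satisfies all the rules and induces $D_n[Y]$. Now apply Lemma 4.7. ∎

**Theorem 4.9.** For a class $\mathcal S$ of shapes, the following are equivalent.

(a) Every finite set of constant-free, equality-free TGDs with shapes in $\mathcal S$ has a pure rewriting.

(b) $\mathcal S$ is contained in one of T1, T2, T3, T4.

In this case, a pure rewriting consisting of full TGDs is computable. None of the four classes contains another.

*Proof.* Proposition 4.6 shows that (b) implies (a), together with the claim on computability. Now assume (a), so that no row of Lemma 4.8 is available.

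If some vertex is at distance two from a root, then mapping vertices according to their distance from that root, capped at two, retracts the shape onto a hook. Hence all shapes are central. If none is split, then $\mathcal S\subseteq\mathrm{T1}$.

So assume that some shape is split, which makes the 2-product available. Suppose that a colouring shows a rooted component not to be solid. The root is adjacent to the two vertices of the three-coloured triangle whose colours differ from its own. Mapping each vertex of the component to the one of these three with the same colour, and all other vertices to the root, gives a retraction onto a hollow triangle. Row 2 excludes this, so all rooted components are solid.

We also note two further retractions. A shape with three rooted components retracts onto the 3-product. A split shape with a rooted component of at least two vertices retracts onto the mixed product.

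Suppose that some rooted component contains a triangle. By centrality, it contains a triangle $x,y,z$ in which $x$ is a root. Colour $x$ with 0, $y$ with 1, and all other vertices with 2. By solidity, some edge contains $x$, $y$ and a third vertex, so the full triangle is available. Rows 3 and 5 now give $\mathcal S\subseteq\mathrm{T2}$.

Otherwise, all rooted components are stars or links, again by centrality. If a link occurs, row 4 gives $\mathcal S\subseteq\mathrm{T3}$. If not, then $\mathcal S\subseteq\mathrm{T4}$.

Finally, only T1 contains the hollow triangle, and only T2 contains both the full triangle and the 2-product. Only T3 contains both the link and the 3-product, and only T4 contains the mixed product. ∎

## 5 Pure Rewritings for Disjunctive TGDs

A disjunctive rule can guess a token, and another rule can reject wrong guesses. For this reason, unrooted components now matter.

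### 5.1 Existence

**Proposition 5.1.** Every finite set $\Sigma$ of DisTGDs with shapes in one of D1–D4 has a pure rewriting.

*Proof.* Let $w\ge2$ bound the arities and the number of variables per rule. The *profile* of a model is the set of structures with at most $w$ elements that are realised in it. Up to isomorphism there are finitely many profiles, say $p$.

For an element $a$ of a database $D$, choose a set $Z_a\ni a$ that contains a match for every conjunctive query that has at most $w$ variables, at most one of them free, and holds at $a$ in $D$. Its size can be bounded by a number $m\ge w$ that depends only on $\Sigma$.

We verify Proposition 2.5 with $k=pm$. Assume that all $D[Y]$ with $|Y|\le k$ are extendable. Then there is a single profile $\Pi$ such that every $D[Y]$ with $|Y|\le m$ extends to a model with profile $\Pi$. Otherwise we could choose a counterexample for each profile, and their union would not be extendable.

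Fix a model $M$ with profile $\Pi$. Every $D[Y]$ with $|Y|\le w$ is realised in $M$.

*Classes D1 and D2.* We run a regular construction from $D$, sparse for D1 and dense for D2. We maintain that every cell with at most $w$ elements induces a structure realised in $M$.

Let $h$ be a match of a body. By Lemma 3.2, each component is mapped onto a cell. The image $X$ of all rooted components is also a cell, since it has at most two elements if the shape is split. Choose a realisation $g$ of $X$. Together with realisations for the unrooted components, it turns $h$ into a match in $M$.

Some head conjunction is satisfied for this match. Add nulls $N$ for its witnesses, extend $g$ to them, and pull the facts of $M$ back to $X\cup N$. This adds no fact over $X$. In the dense case, we also treat each pair of a null $v\in N$ and an older element $u\notin X$. We pull back facts along a map that sends $v$ to $g(v)$ and realises $u$. A fair sequence of such steps yields a model that induces $D$.

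*Class D3.* Take the disjoint union of $D$ and $M$, and add every fact with at least two distinct elements that are not all in $D$. Let $h$ be a match of a body. Realise in $M$ the part of its image that lies in $D$. Since each body atom has only one variable, this turns $h$ into a match in $M$.

Choose a head conjunction and witnesses for that match, and use the same witnesses for $h$. A resulting head fact within $D$ holds because realisations reflect facts. A head fact on a single element of $M$ holds in $M$. All other head facts were added.

*Class D4.* For each element $a$ of $D$, take a model $M_a$ with profile $\Pi$ that extends a private copy of $D[Z_a]$. Glue it to $D$ by identifying $a$ with its copy. The resulting structure induces $D$.

Consider a match of a body. For $a\ne a'$, the elements of $M_a\setminus\{a\}$ and of $M_{a'}\setminus\{a'\}$ are at distance at least three. Each component is therefore mapped into $D\cup M_a$ for some $a$. For the rooted component, centrality lets us take the $a$ for which $M_a$ contains the image of the root.

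By the choice of $Z_a$, the atoms matched in $D$ can be rematched in the copy of $D[Z_a]$, with $a$ fixed. So each component has a match in some $M_a$, and the root keeps its image. All $M_a$ have the same profile, so the unrooted components have matches in all of them. The model that contains the image of the root now supplies the head. ∎

### 5.2 Maximality

We call a shape an *alarm* for a connected conjunction $q$ with a distinguished variable $x$ if it is the shape of $q\to\mathit{Goal}(x)$ with root $x$, or of $q\land\mathit{Node}(u)\to\mathit{Goal}(u)$ with root $u$. We write $q\to\bot$ for whichever of these two rules has an available shape. For the bodies in the next table, any alarm that is listed as available is meant in this sense.

**Lemma 5.2.** Suppose that some shape in $\mathcal S$ has two adjacent vertices, and that the shapes in one row of the following table are available. Then some set of DisTGDs with shapes in $\mathcal S$ is non-local.

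| | Shapes | Rules |
|---|---|---|
| 6 | alarm for a path on four vertices | $\mathit{Node}(y)\to\mathrm{tok}(y)\lor\exists t\,\bar P(y,t)$; $\ P(x,t)\land E(x,y)\land\bar P(y,t')\to\bot$ |
| 7 | link, alarm for a path on three vertices | $E(x,y)\to\mathrm{tok}(y)\lor\exists t\,\bar P(x,t)$; $\ P(x,t)\land\bar P(x,t')\to\bot$ |
| 8 | 2-product, alarm for a path on three vertices | $\mathit{Node}(x)\land\mathit{Node}(y)\to\bar E(x,y)\lor\mathrm{tok}(y)\lor\exists t\,\bar P(x,t)$; $\ P(x,t)\land\bar P(x,t')\to\bot$ |
| 9 | 2-product, alarm for a hollow triangle | $\mathit{Node}(y)\land\mathit{Tok}(t)\to\mathrm{tok}(y)\lor\bar P(y,t)$; $\ P(x,t)\land E(x,y)\land\bar P(y,t)\to\bot$ |
| 10 | 3-product | $\mathit{Node}(x)\land\mathit{Node}(y)\land\mathit{Tok}(t)\to\bar E(x,y)\lor\bar P(x,t)\lor\mathrm{tok}(y)$; $\ P(x,t)\land\bar P(x,t)\to\bot$ |
| 11 | mixed product | $P(x,t)\land\mathit{Node}(y)\to\bar E(x,y)\lor\mathrm{tok}(y)$ |

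*Proof.* By the first assumption, an alarm for a single edge is available. Add the start rule and the rule $\mathit{End}(x)\land P(x,t)\to\bot$. Extend $D_n$ from Lemma 4.8 by letting $\bar E$ be the complement of $E$.

In a model that induces $D_n$, no constant satisfies $\mathit{Goal}$, and $\bar E(a_i,a_{i+1})$ fails. Each row then forces $\mathrm{tok}$ to pass from $a_i$ to $a_{i+1}$. At $a_n$ this raises an alarm, so $D_n$ is not extendable.

For a proper subset $Y$, define $R$ as before. Add an element $*$ with $\mathit{Tok}(*)$, and put $P=R\times\{*\}$ and $\bar P=(Y\setminus R)\times\{*\}$. This structure satisfies all the rules and induces $D_n[Y]$. Now apply Lemma 4.7. ∎

**Theorem 5.3.** For a class $\mathcal S$ of shapes, the following are equivalent.

(a) Every finite set of constant-free, equality-free DisTGDs with shapes in $\mathcal S$ has a pure rewriting.

(b) $\mathcal S$ is contained in one of D1, D2, D3, D4.

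None of the four classes contains another.

*Proof.* Proposition 5.1 shows that (b) implies (a). Assume (a). By Theorem 4.9, all shapes are central. If no shape has two adjacent vertices, then $\mathcal S\subseteq\mathrm{D3}$. Otherwise Lemma 5.2 applies. We use that a component retracts onto any shortest path in it, by capping the distance from one end.

A component of diameter at least three is unrooted, by centrality, and so provides the alarm in row 6. Hence no such component occurs. If every shape has one root, it follows that $\mathcal S\subseteq\mathrm{D4}$.

Otherwise the link or the 2-product is available. A component that is not a clique contains a shortest path on three vertices. If the component is rooted, we can take a root as the middle vertex. Rows 7 and 8 therefore force all components to be cliques. If no shape is split, then $\mathcal S\subseteq\mathrm{D1}$.

If some shape is split, then the 2-product is available. A component that is not solid retracts onto a triangle with binary edges, as in Theorem 4.9, so rows 2 and 9 force all components to be solid. Rows 10 and 11 force every split shape to have exactly two rooted components, both single vertices. Thus $\mathcal S\subseteq\mathrm{D2}$.

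Finally, only D1 contains the triangle with binary edges and three roots, and only D2 contains both the link and the 2-product. Only D3 contains the 3-product, and only D4 contains the path on three vertices rooted in the middle. ∎

Guarded shapes belong to D1 and D2. The fresh symbols of the disjunctive guarded saturation can therefore always be avoided.

## 6 Comparison with the Triguarded Fragment

The triguarded fragment asks for guards only when three or more variables are involved. Its satisfiability problem is decidable if equality is suitably restricted. Conjunctive query answering is undecidable, as it already is for two-variable logic (Rosati, 2007; Kieroński et al., 2026).

Call a TGD *triguarded* if its body is guarded or has at most two variables. Such rules have shapes in T2. They include rules such as $A(x)\land B(y)\to\exists z\,\mathit{Pair}(z,x,y)$, which may be recursive, and whose heads may serve as guards elsewhere. Without disjunction, conjunctive queries are harmless for them.

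**Corollary 6.1.** For finite sets of constant-free, equality-free TGDs with shapes in one of T1–T4, answering unions of conjunctive queries is decidable, and it takes polynomial time in the size of the database. In particular, this holds for triguarded TGDs.

*Proof.* Instantiate the answer variables. Replace each constant $a$ of the query by a variable carrying a fresh unary symbol $I_a$, and add $I_a(a)$ to the database. For each disjunct $q$, add the rule $q\land\mathit{Ask}(x)\to\mathit{Goal}(x)$, with fresh symbols and a fresh variable $x$. Its only rooted component is a single vertex, so its shape lies in all four classes.

Add a fact $\mathit{Ask}(a_0)$. The query is entailed exactly when $\mathit{Goal}(a_0)$ is. By Theorem 4.9, this can be decided by a computable Datalog program that does not depend on the database. ∎

Kieroński et al. (2026) also observe that loose guards cannot be added to the triguarded fragment. For pure rewritings, our results locate the exact limit: a clique body can be combined with binary cross products if and only if it is solid.

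**Remark 6.2.** Solidity is hard to recognise. Zhuk (2021) proved that it is NP-complete to decide whether a 3-uniform hypergraph has a colouring that uses exactly three colours and gives no edge all three. Adding all pairs as edges and making all vertices roots reduces this problem to non-membership in T2, and likewise in D2. Membership in either class is thus coNP-complete. The other six classes are recognisable in polynomial time.

## 7 Conclusion

### 7.1 Related Work

The closest earlier results are the pure rewritings for guarded TGDs by Kappelmann (2019), developed further by Benedikt et al. (2022). Datalog rewritability of guarded TGDs also appears in Marnette (2012). Rewritings for frontier-guarded, weakly guarded and disjunctive guarded rules were given by Bárány et al. (2013), Gottlob et al. (2014) and Ahmetaj et al. (2018). These allow auxiliary symbols.

Bourhis et al. (2017) study guarded logics with cross products. Kieroński et al. (2026) translate the triguarded fragment into disjunctive Datalog. We are not aware of an earlier classification of the rule shapes with pure rewritings, or of an earlier proof of Corollary 6.1.

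Several of our ingredients are standard. Proposition 2.5 is the diagram argument behind the Łoś–Tarski theorem. The sparse case of Lemma 3.2 is the familiar fact that a clique lies in one bag of a tree decomposition, on which the clique-guarded fragment rests (Grädel, 1999). Completing a structure pair by pair is the usual technique for two-variable and triguarded logic. For cliques, solidity amounts to the tightness condition of Arocha et al. (1992) on the triples covered by edges.

### 7.2 Summary and Future Work

We determined all classes of shapes that guarantee a pure rewriting, both for TGDs and for disjunctive TGDs. In each setting there are four maximal classes, and exactly two of them contain the guarded shapes.

Our theorems concern whole classes of shapes, so an individual set of rules outside these classes may still have a pure rewriting. We did not optimise the bound $K$, and we claim no tight bound on combined complexity. For disjunctive rules, we gave no algorithm. A natural next step is a resolution calculus for T1 and T2 that, like the guarded saturation, needs only most general unifiers.
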